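# Limit Beliefs and Polarization in Endogenous Misspecified Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the doubts that misspecified Bayesian agents can keep in the long run when their actions affect their data. Priors need not have finite support or any functional form, and play need not converge. Doubt between models can persist exactly when the actions in use can push every combination of their log-likelihood ratios in both directions. In typical periods, the agents' total doubt therefore has dimension at most $r$, the number of independent ways in which play changes the fit of the models. With $m$ actions in regular use, its dimension is at most $2m$ even in exceptional periods. Both bounds are sharp. In population games $r$ does not grow with the population, so nearly everyone is nearly certain of one model. This leads to *polarized equilibria*, which always exist and, for generic finite priors, are exactly the limits of steady states. On an open set of games they share no action with any Berk-Nash equilibrium.

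Keywords: Misspecified learning, Berk-Nash equilibrium, population games, polarization

## 1 Introduction

We ask which beliefs a misspecified Bayesian can hold in the long run. Such an agent comes to believe in the models that minimize the Kullback-Leibler (KL) divergence from their data, but there may be several of these. When data are endogenous, ties are not a knife-edge case: mixed play can adjust until two models fit equally well, just as it adjusts until two actions pay equally well. Berk-Nash equilibrium (Esponda and Pouzo, 2016) lets the agent hold any belief over the tied models, and its existence depends on that freedom.

Fudenberg, Lanzani, and Strack (2021), henceforth FLS, found that beliefs over tied models do not stay put. If the action converges, beliefs visit every KL minimizer, so the limit action must be a *uniform* Berk-Nash equilibrium. Such an equilibrium need not exist. FLS leave open what happens when play does not converge, and they raise the question of populations in which agents in the same role act differently.

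We give a general restriction on long-run beliefs and use it to answer the question about populations. We measure *doubt* by the dimension of the smallest exponential family that contains the support of a belief, and add this up across agents. We measure *influence* by the number $r$ of independent ways in which actions change the relative fit of the models.

Theorem 1 gives a necessary and sufficient condition for doubt to be sustainable in a positive share of periods, and shows that this doubt cannot exceed influence. Theorem 2 covers the remaining periods. If $m$ actions are in regular use, then almost surely no limit point of beliefs has dimension above $2m$. These theorems allow any number of agents, any discount factors, and any dependence of play on history, and they put no condition on how the prior spreads its mass. For convergent play and a finite prior, Proposition 1 identifies the supports of all limit beliefs.

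The restriction is strongest in populations. Every agent has their own sampling noise, and aggregate play has too few dimensions to offset it all. Theorem 3 shows that in a typical period at most $r$ agents are in doubt, however large the population. Each of the others best responds to a single KL minimizer, and agents with the same prior can be sure of different ones. We call the resulting solution concept *polarized equilibrium*. It always exists. Theorem 4 shows that, for generic finite priors, it describes exactly the limits of steady states as lifetimes grow.

Polarized equilibrium is not a refinement of Berk-Nash equilibrium. Example 3 gives an open set of games with a unique Berk-Nash equilibrium in which a population of $N$ learners plays the actions of that equilibrium with long-run frequency at most $1/N$.

### 1.1 Related Work

Berk (1966) shows that beliefs concentrate on the KL minimizers and that they can oscillate among them. Nyarko (1991) shows that endogenous data can produce cycles. Fudenberg, Lanzani, and Strack (2023) give pathwise rates of concentration, and Frick, Iijima, and Ishii (2023) give conditions for beliefs to converge.

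Esponda, Pouzo, and Yamamoto (2021), henceforth EPY, derive a differential inclusion for action frequencies. They observe that a limit frequency may need different beliefs to justify different actions. Esponda and Pouzo (2025) bound the set of actions played infinitely often in games. Both papers allow every belief over the KL minimizers, and our results restrict those beliefs. Jin (2026) uses singular learning theory to select among best-fitting parameters of analytic models, mainly when they induce the same outcome distribution. Dai, Chen, and Qian (2026) show that Thompson sampling over finitely many models can leave beliefs with a nondegenerate stationary distribution. Theorem 1 says when any rule can sustain such doubt.

With exogenous data, overconfidence between finitely many tied models is known (Yang and Zhu, 2018; Huggins and Miller, 2023). The role of dimension two appears in Blume and Easley's (2009) study of market selection. Cauvin, Legacci, and Mertikopoulos (2025) show that noise drives regularized learning toward pure strategies infinitely often. Fudenberg and Lanzani (2023) study populations of misspecified agents who learn from the previous generation's data. In Branch and Evans (2006), agents must each choose one forecasting rule and may split between rules that fit equally well. Polarized equilibrium has the same logic, but here it is derived for Bayesians who are free to hedge.

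Several ideas in the proofs come from elsewhere. Theorem 1 is an analog of the competitive exclusion principle (Levin, 1970), and its use of stationary limits follows work such as Benaïm and Schreiber (2019). Lemma 1 is modeled on the fact that the singular sets of a convex function are thin (Anderson and Klee, 1952). The count behind $2m$ is familiar from random walks that switch between step distributions (Peres, Popov, and Sousi, 2013). Proposition 1 extends the recurrence argument of FLS, and Theorem 4(ii) is in the spirit of Harsanyi (1973).

## 2 The Model

### 2.1 Setup

**Actions and Outcomes** There is a finite set $I$ of agents. In each period $t=1,2,\dots$, agent $i$ takes an action in a finite set $A_i$, observes an outcome in a finite set $Y_i$, and receives $u_i(a_i,y_i)$. Let $A=\prod_iA_i$ and $Y=\prod_iY_i$. Given the past and the current action profile $a_t$, the outcome profile $y_t$ has distribution $p^*(\cdot|a_t)$, with marginals $p_i^*(\cdot|a_t)$.

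**Beliefs** A *model* for agent $i$ is a vector $p=(p_b)_{b\in A_i}\in\Delta(Y_i)^{A_i}$. The agent has a prior $\mu_0^i$ over models, with support $\Theta_i$, and applies Bayes rule to their own actions and outcomes. The profile of posteriors after period $t$ is $\mu_t$. Beliefs carry the topology of weak convergence. With one agent this is the setting of FLS. As in that paper, outcomes are *subjectively exogenous* if $p_b$ is independent of $b$ for every $p\in\Theta_i$.

**Assumption 1** (Full support)**.** Every $p^*(y|a)$ is positive, and every model in every $\Theta_i$ has positive entries.

This is maintained throughout. We do not need the subexponential decay condition of FLS. The fit of model $p$ under profile $a$ is measured by
$$H_i(a,p)=-\sum_{y\in Y_i}p_i^*(y|a)\log p_{a_i}(y).$$
Its minimizers over $\Theta_i$ are the *KL minimizers*.

**Behavior** A *rule* is any way of choosing $a_t$, possibly at random, from the past history of all agents. The agents *optimize* if each uses a policy that maximizes their subjective expected discounted payoff, for some discount factor in $[0,1)$. We write $BR_i(\nu^i)$ for the myopic best replies to belief $\nu^i$.

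### 2.2 Doubt and Influence

Let $\nu=(\nu^i)_{i\in I}$ be a profile of beliefs. Let $B\subseteq A$ be nonempty, and let $B_i$ be its projection on $A_i$.

**Definition 1** (Doubt)**.** For each agent $i$, take the affine dimension of the set of log-odds vectors
$$\left(\log\frac{p_b(y)}{p_b(y')}\right)_{b\in B_i,\ y,y'\in Y_i},\qquad p\in\operatorname{supp}\nu^i .$$
The sum of these dimensions is $\dim_B(\nu)$.

An agent contributes zero exactly when they are certain of the outcome distribution of each action in $B_i$. An agent who entertains $k$ models with affinely independent log-odds contributes $k-1$. If outcomes are subjectively exogenous, $\dim_B$ does not depend on $B$.

**Definition 2** (Influence)**.** Let $\kappa(a)$ be the vector of all differences $H_i(a,p)-H_i(a,p')$, for $i\in I$ and $p,p'\in\Theta_i$. Then $r(B)$ is the affine dimension of $\{\kappa(a):a\in B\}$.

We always have $r(B)\le|B|-1$.

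**Definition 3** (Control)**.** A *contrast* of $\nu$ is a function $f(a,y)$ that is a linear combination of the log-likelihood ratios $\log\left(p_{a_i}(y_i)/p'_{a_i}(y_i)\right)$, for $i\in I$ and $p,p'\in\operatorname{supp}\nu^i$. Its *drift* is $\bar f(a)=\sum_yp^*(y|a)f(a,y)$. The set $B$ *controls* $\nu$ if every contrast that is not identically zero on $B\times Y$ has negative drift at some $a\in B$.

Since $-f$ is also a contrast, control means that the drift takes both signs. Control depends on $\nu$ only through its supports.

## 3 Long-Run Beliefs

### 3.1 Typical Periods

Let $z_t=(\mu_{t-1},a_t,y_t)$. A *long-run distribution* of a history is a weak limit point, as $T\to\infty$, of
$$\frac1T\sum_{t=1}^T\delta_{(z_t,z_{t+1},\dots)} .$$
It describes the path $(\nu_0,a_1,y_1,\nu_1,a_2,\dots)$ seen by an observer who arrives at a random late date. By compactness, every history has one.

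**Theorem 1.**

*(i) Under any rule, almost surely, every long-run distribution is concentrated on paths where the set $B=\{a_1,a_2,\dots\}$ controls $\nu_0$.*

*(ii) If $B$ controls $\nu$, then $\dim_B(\nu)\le r(B)$.*

*(iii) Suppose $B$ controls $\nu$ and the priors are $\nu$. Then there is a rule under which, almost surely, every long-run distribution is concentrated on paths where exactly the profiles in $B$ are played and beliefs have the same supports as $\nu$.*

For part (i), a long-run distribution is stationary, so beliefs return near their starting point in a positive share of periods. At those dates the running total of every contrast is bounded. But a nontrivial running total that is never pushed downward spends a vanishing share of time in any bounded set. Part (ii) counts the independent contrasts that $B$ can push.

The bound in part (ii) is attained by an optimizing agent.

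**Example 1** (Self-defeating bets)**.** *One agent bets on an outcome: $A=Y=\{1,\dots,m\}$ and $u(a,y)=\mathbf 1_{a=y}$. The prior is uniform on $m$ subjectively exogenous models. Under model $k$, outcome $k$ is twice as likely as each other outcome. The agent therefore bets on an outcome that has been most frequent. In truth, the outcome they bet on is half as likely as each other outcome.*

*Let $Z_t$ be the vector of outcome counts, with $t/m$ subtracted from each entry. Its inner product with its expected increment is $-\max_kZ_t(k)/(2m-1)$. By Lemma 4 in the Appendix, long-run beliefs give positive weight to all $m$ models. Their dimension is $m-1=r(A)$.*

When a single profile is played almost all the time, influence is zero. This gives a necessary condition for frequency limits that needs no identification assumption, even for patient agents.

**Corollary 1.** *Suppose the agents optimize. Almost surely, if the frequency of a profile $a$ tends to 1, then each agent $i$ has a KL minimizer $p$ under $a$ such that $a_i$ is a myopic best reply to a belief concentrated on $\{p'\in\Theta_i:p'_{a_i}=p_{a_i}\}$.*

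### 3.2 All Periods

Theorem 1 ignores sets of periods with density zero. In such periods chance can produce more doubt, but only a limited amount.

**Theorem 2.**

*(i) Under any rule, the following holds almost surely. Let $m$ be the number of profiles played infinitely often, and let $\gamma>2m/(2m+1)$. Suppose $\mu_t\to\nu$ along a sequence of dates $t\to\infty$ at which each profile in $B$ has been played at least $t^\gamma$ times. Then $\dim_B(\nu)\le2m$.*

*(ii) For every $m\geq1$ and $\gamma<1$, there are a one-agent problem with $m$ actions and a rule under which, almost surely, some such limit has $B=A$ and $\dim_A(\nu)=2m$.*

Some profile has always been played at least $t/|A|$ times. So with subjectively exogenous outcomes, *every* limit point of beliefs has dimension at most $2m$. In Berk's setting of i.i.d. data, every limit point of the posterior is supported on a two-parameter exponential family, whatever the prior.

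The difficulty is that with infinitely many models, the data sets that produce doubt need not lie near any fixed linear subspace. We show that the data sets leading close to a given $k$-dimensional belief still form a thin set in $k$ directions. A sample of size $t$ lands in that set with probability $O(t^{-k/2})$. There are only $O(t^{m-1})$ ways to split $t$ periods among $m$ profiles, so the Borel-Cantelli lemma applies when $k>2m$.

When play converges and the prior is finite, we can say exactly which doubts recur. For a single agent and an action $a$, let $M$ be the set of distributions $p_a$ of the KL minimizers, and let $\Pi$ be the convex hull of $\{\log q:q\in M\}$. Each $\log q$ is a vertex of $\Pi$, because $q\cdot\log q>q\cdot\log q'$ for $q'\ne q$.

**Proposition 1.** *Suppose there is one agent and the prior is finite. Almost surely, if play converges to $a$, then $M'$ is the support of some limit point of the beliefs about $p_a$ if and only if $\{\log q:q\in M'\}$ is the vertex set of a face of $\Pi$ of dimension 0, 1, or 2.*

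The faces of dimension zero give the oscillation behind uniform Berk-Nash equilibrium.

**Example 2** (Three models but not four)**.** *Take Example 1 with $m=4$, but let the true outcome be uniform under every action. Add a safe action that pays $0.26$. Beliefs now evolve in the same way under every rule, and $\Pi$ is a tetrahedron. Doubt among any three models recurs forever, while doubt among all four does not. The safe action is optimal only if no model has weight above $0.3$. It is a strict Berk-Nash equilibrium, yet it is almost surely played only finitely often.*

## 4 Population Games

### 4.1 Polarized Equilibrium

There are finitely many roles $j$, each with actions $A_j$, outcomes $Y_j$, payoff $u_j$, and set of models $\Theta_j$. Agents treat their environment as given, so outcomes are subjectively exogenous and $\Theta_j\subseteq\Delta(Y_j)$. Optimal play is then myopic for every discount factor.

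Let $X=\prod_j\Delta(A_j)$. When the current action shares are $x\in X$, the outcome of an agent in role $j$ has distribution $q_j(x)$, where $q_j$ is affine and strictly positive. This covers random matching in two-player games with noisy observation, as well as congestion and market games. Let $r$ be the affine dimension of the range of $q=(q_j)_j$. It is at most $\sum_j(|A_j|-1)$.

Define
$$\hat\Theta_j(x)=\operatorname*{argmax}_{p\in\Theta_j}\ q_j(x)\cdot\log p,\qquad C_j(x)=\bigcup_{p\in\hat\Theta_j(x)}BR_j(\delta_p).$$

**Definition 4** (Equilibrium concepts)**.**

(i) $x$ is a *Berk-Nash equilibrium* if each role $j$ has a belief $\nu\in\Delta(\hat\Theta_j(x))$ with $\operatorname{supp}x_j\subseteq BR_j(\nu)$.

(ii) $x$ is a *polarized equilibrium* if $\operatorname{supp}x_j\subseteq C_j(x)$ for each $j$.

The two concepts agree at any $x$ where the KL minimizers are unique. Otherwise, the first has agents who share one uncertain belief, and the second has agents who are certain and may disagree. Every pure uniform Berk-Nash equilibrium satisfies both definitions.

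For $\eta\ge0$, let
$$C^\eta(x)=\Big\{x'\in X:\ \sum_jx_j'\big(A_j\setminus C_j(x)\big)\le\eta\Big\}.$$
This correspondence has nonempty convex values, and its graph is closed in $(\eta,x)$. Polarized equilibria are the fixed points of $C^0$, so they exist by Kakutani's theorem.

### 4.2 Finite Populations

Suppose there are $N$ optimizing agents in each role, all of whom act in every period. Priors within a role may differ, provided they have support $\Theta_j$. Outcomes may be correlated across agents in any way that satisfies Assumption 1. Let $x_t$ be the action shares in period $t$, and let $\bar x_t$ be their average up to $t$. Let
$$\operatorname{var}(\nu)=\iint|p-p'|^2\,d\nu(p)\,d\nu(p'),$$
which is zero exactly for point beliefs.

**Theorem 3.** *The following hold almost surely.*

*(i) For every $\delta>0$, the share of periods in which more than $r$ agents have $\operatorname{var}(\mu_t^i)>\delta$ tends to zero.*

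*(ii) If $\bar x_t\to x$, then $x\in C^{r/N}(x)$.*

*(iii) Every limit point of $\bar x_t$ lies on a solution $x:\mathbb R\to X$ of $\dot x\in C^{r/N}(x)-x$.*

As $N$ grows, the limits in part (ii) can accumulate only at polarized equilibria. Part (iii) sharpens the population counterpart of EPY's inclusion: actions that are optimal only under doubt receive total weight at most $r/N$. It also gives a sufficient condition for play to approach an equilibrium.

**Corollary 2.** *Suppose the solutions of $\dot x\in C^0(x)-x$ converge uniformly to $x^*$. Then for every $\delta>0$ and all large $N$, almost surely every limit point of $\bar x_t$ is within $\delta$ of $x^*$.*

**Example 3** (Failure of Berk-Nash equilibrium)**.** *There is one role. Each agent chooses a level of precaution $a\in\{0.2,0.4,0.6,0.8\}$, observes whether they encounter a hazard, $y\in\{0,1\}$, and receives $-(a-y)^2$. The true risk is $1-\bar a(x)$, where $\bar a(x)$ is average precaution. Agents think the risk is fixed at either $0.2$ or $0.8$, and they choose the action closest to its expected value.*

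*If $\bar a(x)>1/2$, the low-risk model fits best and calls for $a=0.2$. If $\bar a(x)<1/2$, the high-risk model calls for $a=0.8$. So either kind of equilibrium has $\bar a(x)=1/2$. One belief can justify at most two actions, and they must be adjacent. The unique Berk-Nash equilibrium therefore splits equally between $0.4$ and $0.6$, and everyone's expected risk is correct. The unique polarized equilibrium splits equally between $0.2$ and $0.8$. The payoffs are $-0.26$ and $-0.34$ respectively. Allowing each action its own belief over the minimizers, as in EPY, would admit every $x$ with $\bar a(x)=1/2$.*

*Here $r=1$. Let $N\ge2$. If $\bar a(x)>1/2$, every point of $C^{1/N}(x)$ has mean at most $0.2+0.6/N\le1/2$, and symmetrically below $1/2$. So $|\bar a-1/2|$ decays exponentially along solutions of the inclusion in Theorem 3. The weight $h$ on $\{0.4,0.6\}$ satisfies $\dot h\le1/N-h$. Hence, almost surely, every limit point of $\bar x_t$ has mean $1/2$ and puts weight at most $1/N$ on the Berk-Nash actions.*

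*The equilibrium analysis uses only two facts. Each action is strictly optimal on an interval of beliefs, in the given order. The two low actions generate data that strictly favor high risk, and the two high actions generate data that strictly favor low risk. Both facts survive small changes in $u$, $q$, and the two models. So on an open set of games the two equilibria are unique and have disjoint supports, and the bound $1/N$ holds.*

### 4.3 Steady States

To see whether polarized equilibrium can be refined further, we use a steady-state model in the style of Fudenberg and Levine (1993) and Fudenberg and He (2018). Each role has a continuum of agents with a common prior and a common optimal policy. After each period an agent survives with probability $\rho<1$, and is otherwise replaced by a newcomer.

Let $F_j^\rho(x)$ be the distribution of the action of an agent who has seen $t$ independent draws from $q_j(x)$, where $t\geq0$ has probability $(1-\rho)\rho^t$. A *steady state* is a fixed point of $F^\rho$.

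**Theorem 4.**

*(i) Steady states exist, and all of their limit points as $\rho\to1$ are polarized equilibria.*

*(ii) Fix $q$, a finite number of models for each role, and payoffs under which no two actions of a role have the same payoff vector. For Lebesgue-almost every choice of the models, all priors with those supports, and all optimal policies, every polarized equilibrium is a limit of steady states as $\rho\to1$.*

Part (i) allows arbitrary priors. It does not follow from Berk's theorem, because the true distribution moves with $\rho$ and can approach a tie. We use a bound on the probability of doubt that is uniform in the true distribution. For part (ii), a slight advantage in fit makes almost all experienced agents favor one model, so small changes in $x$ can produce the required population shares.

## 5 Concluding Remarks

**Public Data** Agents who share a prior and see exactly the same outcomes hold the same belief, and as in Example 1 they can all remain in doubt. This case violates Assumption 1. If instead each agent misreads the public outcome independently with an arbitrarily small probability, Theorem 3 applies. Persistent common doubt is thus not robust to small amounts of private noise.

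**Small Groups** The rules in Theorem 1(iii), and in Theorem 2(ii) for $m\ge2$, are not claimed to be optimal for the agents. When influence is large relative to the number of agents, our results restrict beliefs but do not determine the frequencies that optimal play produces. The same is true of populations in which each agent's own action separately affects their inference. Those frequencies remain open.

**Summary and Discussion** Equal fit is not enough to keep a Bayesian undecided between models. Behavior must also keep undoing the effects of sampling noise, and it can do so only in as many dimensions as it influences. In a large population that takes its environment as given, ties between models therefore produce disagreement among confident agents. Polarized equilibrium describes that outcome, and Berk-Nash equilibrium can miss it entirely.

## A Appendix

Section A.1 fixes notation, Section A.2 proves four lemmas, and Section A.3 proves the results in the text. The positive constants $c$ and $C$ may change from line to line.

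### A.1 State Space and Notation

Let $E=\{(i,b,y):i\in I,\ b\in A_i,\ y\in Y_i\}$, and let $s^i$ be agent $i$'s block of $s\in\mathbb R^E$. By Assumption 1 and compactness, $\log p$ is bounded and continuous on $\Theta_i$. Let $\nu[s]$ be the belief profile defined by
$$d\nu^i[s](p)\propto\exp(s^i\cdot\log p)\,d\nu^i(p).$$
Let $\xi(a,y)=\sum_ie_{(i,a_i,y_i)}$ and $S_t=\sum_{\tau\le t}\xi(a_\tau,y_\tau)$. Bayes rule says that $\mu_t=\mu_0[S_t]$.

Let $V(\nu)\subseteq\mathbb R^E$ be the direct sum over $i$ of the spans of $\{\log p-\log p':p,p'\in\operatorname{supp}\nu^i\}$. It is the range of a covariance matrix, so it depends measurably on $\nu$. Let $P_\nu$ be the orthogonal projection onto it. The contrasts of $\nu$ are the functions $v\cdot\xi$ with $v\in V(\nu)$. The profile $\nu[s]$ has the same supports as $\nu$, and $\nu[s]=\nu[P_\nu s]$.

A *move* for $B$ is a vector $e_{(i,b,y)}-e_{(i,b,y')}$ with $b\in B_i$. Let $W_B$ be the span of the moves. Then $\dim_B(\nu)$ is the rank of the inner product on $V(\nu)\times W_B$, so
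$$\dim_B(\nu)=\dim P_\nu W_B=\dim V(\nu)-\dim\big(V(\nu)\cap W_B^\perp\big).\tag{1}$$

As in FLS, we may generate outcomes from one independent i.i.d. sequence for each profile $a$, using its $k$-th term the $k$-th time that $a$ is played. For $n\in\mathbb N^A$, let $S(n)$ be the sum of $\xi$ over the first $n_a$ terms of each sequence. Then $S_t=S(n)$ when $n$ counts the profiles played by date $t$.

We use the martingale strong law: if martingale differences $d_t$ satisfy $\sum_t\mathbb E[d_t^2]/t^2<\infty$, their average tends to zero almost surely.

### A.2 Preliminary Lemmas

**Lemma 1.** *For every $\nu$ and $\varepsilon>0$, there are an open neighborhood $U$ of $\nu$ and a constant $R$ such that*
$$\nu'\in U\ \text{ and }\ \nu'[s]\in U\quad\Longrightarrow\quad|P_\nu s|\le R+\varepsilon|s|.$$
*In particular, there is a neighborhood $U$ such that $P_\nu s$ is bounded on $\{s:\nu[s]\in U\}$.*

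*Proof.* Otherwise there are $\nu_k\to\nu$ and $s_k$ with $\nu_k[s_k]\to\nu$ and $|P_\nu s_k|>k+\varepsilon|s_k|$. Then $|s_k|\to\infty$, and along a subsequence $s_k/|s_k|\to w$ with $P_\nu w\ne0$. So for some agent $i$ there are two models in $\operatorname{supp}\nu^i$ with different values of $w^i\cdot\log p$. They have open neighborhoods $O$ and $O'$ such that, for large $k$,
$$s_k^i\cdot(\log p-\log p')\ge c|s_k|\qquad\text{for all }p\in O,\ p'\in O'.$$
Therefore
$$\frac{\nu_k^i[s_k](O)}{\nu_k^i[s_k](O')}\ \ge\ e^{c|s_k|}\,\nu_k^i(O).$$
Weak convergence gives $\liminf\nu_k^i(O)>0$ and $\liminf\nu_k^i[s_k](O')>0$. So the right side diverges while the left side is bounded, a contradiction.

For the last claim, take $\varepsilon=1/2$ and $\nu'=\nu$, and replace $s$ by $P_\nu s$. ∎

**Lemma 2.** *Let $k=\dim_B(\nu)\ge1$. There are an open neighborhood $U$ of $\nu$ and a constant $C$ such that, whenever $n_*=\min_{a\in B}n_a\ge1$,*
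$$\mathbb P\big[\mu_0[S(n)]\in U\big]\le Cn_*^{-k/2}.$$
*The set $U$ does not depend on $p^*$, and $C$ depends on $p^*$ only through a positive lower bound $\varepsilon_0$ on its entries.*

*Proof.* By (1), there are moves $v_1,\dots,v_k$ whose projections $P_\nu v_l$ are linearly independent. Choose $\varepsilon>0$ such that $|P_\nu s|\ge2\varepsilon|s|$ on the span of these moves, and take $U$ and $R$ from Lemma 1.

Fix any $s_0$. Suppose that $z$ and $z'$ in $\mathbb Z^k$ both put $\mu_0[s_0+\sum_lz_lv_l]$ in $U$. Lemma 1 then gives $|\sum_l(z_l-z_l')v_l|\le R/\varepsilon$. So the number of such $z$ is bounded by a constant that does not depend on $s_0$.

For each $l$, choose $a^l\in B$ and outcome profiles $y^l,\tilde y^l$ with $\xi(a^l,y^l)-\xi(a^l,\tilde y^l)=v_l$. Reserve $h=\lfloor n_*/k\rfloor$ of the first $n_{a^l}$ draws for $a^l$, using disjoint sets for different $l$. Let $M_l$ count the draws reserved for $l$ that lie in $\{y^l,\tilde y^l\}$.

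Condition on everything except which of the two values those draws take. Then $S(n)=s_0+\sum_lZ_lv_l$, where the $Z_l$ are independent binomials with $M_l$ trials and success probabilities in $[\varepsilon_0,1-\varepsilon_0]$. Each atom of $Z_l$ has mass at most $C(1+M_l)^{-1/2}$. The conditional probability that beliefs lie in $U$ is thus at most $C\prod_l(1+M_l)^{-1/2}$.

The $M_l$ are independent binomials with $h$ trials and success probability at least $\varepsilon_0$. Hence
$$\mathbb E\big[(1+M_l)^{-1/2}\big]\le\big(\mathbb E[(1+M_l)^{-1}]\big)^{1/2}\le\big(\varepsilon_0(h+1)\big)^{-1/2}.$$
Since $h+1\ge n_*/k$, the result follows. ∎

The next lemma is Berk's concentration argument.

**Lemma 3.** *If $t_k\to\infty$ and $s_k^i/t_k\to\sigma$, then every limit point of $\mu_0^i[s_k]$ is supported on the maximizers of $\sigma\cdot\log p$ over $\Theta_i$.*

*Proof.* Fix $\delta>0$. The models within $\delta$ of the maximum have positive prior mass. The functions $s_k^i\cdot\log p/t_k$ converge uniformly to $\sigma\cdot\log p$. So for large $k$, the models more than $3\delta$ below the maximum have posterior mass at most $Ce^{-\delta t_k}$. They form an open set, which therefore has mass zero in the limit. ∎

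**Lemma 4.** *Let $Z_t\in\mathbb R^d$ start at zero, have bounded increments, and satisfy*
$$Z_{t-1}\cdot\mathbb E[Z_t-Z_{t-1}\mid\text{past}]\le-c|Z_{t-1}|.$$
*Then $\limsup_T\frac1T\sum_{t\le T}|Z_t|^{1/4}<\infty$ almost surely. In particular, the upper density of $\{t:|Z_t|>R\}$ tends to zero as $R\to\infty$.*

*Proof.* The function $g(z)=(1+|z|^2)^{5/8}$ has gradient $\frac54(1+|z|^2)^{-3/8}z$ and a bounded Hessian. So the conditional expectation of $g(Z_t)-g(Z_{t-1})$ is at most $C-c|Z_{t-1}|^{1/4}$. These increments are $O(t^{1/4})$, so the martingale strong law applies. It gives
$$0\le g(Z_T)\le CT-c\sum_{t<T}|Z_t|^{1/4}+o(T).\qquad∎$$

### A.3 Proofs of the Results in the Text

**Proof of Theorem 1.** *Part (i).* Almost surely, every long-run distribution $\Lambda$ has three properties.

(a) It is invariant under the shift.

(b) It satisfies $\nu_t=\nu_{t-1}[\xi(a_t,y_t)]$ for all $t$ with probability one.

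(c) Under $\Lambda$, the distribution of $y_t$ given $(\nu_0,a_1,y_1,\dots,a_t)$ is $p^*(\cdot|a_t)$.

Property (a) follows from the definition. Property (b) holds because updating is continuous. For (c), fix $t$, $y$, and a continuous function $\varphi$ of $(\nu_0,a_1,y_1,\dots,a_t)$. Evaluated on successive shifts of the actual history, $\varphi\cdot(\mathbf 1_{y_t=y}-p^*(y|a_t))$ is a bounded martingale difference sequence. Its average therefore tends to zero. A countable dense set of functions $\varphi$ gives (c) for all $\Lambda$ at once.

Fix such a $\Lambda$. Apply Birkhoff's ergodic theorem to the indicators of a countable base of open sets. It shows that, $\Lambda$-almost surely:

(d) For every date $\tau$, each neighborhood of $(\nu_{\tau-1},a_\tau)$ contains $(\nu_{t-1},a_t)$ for a set of dates $t$ with positive density.

Now condition on $\nu_0$. Properties (b)–(d) continue to hold for almost every $\nu_0$. Fix a set $B$ that does not control $\nu_0$. There are finitely many such sets, so it is enough to show that $\{a_1,a_2,\dots\}=B$ has conditional probability zero.

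Choose a contrast $f$ with $\bar f\ge0$ on $B$ and a profile $a^*\in B$ with $f(a^*,\cdot)\not\equiv0$. Define
$$L_t=\sum_{\tau\le t}f(a_\tau,y_\tau)\mathbf 1_{a_\tau\in B},\qquad g(x)=\log(1+e^x).$$
Let $h_t$ be the expectation of $g(L_t)-g(L_{t-1})$ given the past and $a_t$. Because $g$ is increasing and convex, $h_t\ge0$.

For each $R$ there is $c_R>0$ such that $h_t\ge c_R$ whenever $a_t=a^*$ and $|L_{t-1}|\le R$. If $f(a^*,\cdot)$ is not constant, this follows from strict convexity and full support. If it is constant, the constant is positive, and this follows from strict monotonicity. Since $g$ is Lipschitz, the martingale strong law gives
$$g(L_T)=\sum_{t\le T}h_t+o(T).\tag{2}$$

Consider a path with $\{a_1,a_2,\dots\}=B$, and pick $\tau$ with $a_\tau=a^*$. Since $\nu_{\tau-1}$ has the same supports as $\nu_0$, the function $f$ is also a contrast of $\nu_{\tau-1}$. By the last claim of Lemma 1, there is a neighborhood $U$ of $\nu_{\tau-1}$ such that $L_{t-1}-L_{\tau-1}$ is bounded over the dates with $\nu_{t-1}\in U$.

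By (d), there are then a number $R$ and a set $G$ of dates with positive density on which $a_t=a^*$ and $|L_{t-1}|\le R$. So $\sum_{t\le T}h_t$ grows linearly in $T$, while $g(L_T)$ is bounded for $T\in G$. This contradicts (2).

*Part (ii).* Map each $v\in V(\nu)$ to the drift of $v\cdot\xi$, viewed as a function on $B$ modulo constants. The drift at $a$ is a linear function of $\kappa(a)$, so this map has rank at most $r(B)$.

If $v$ is in the kernel, its drift is constant on $B$ and cannot take both signs. Control then implies that $v\cdot\xi$ vanishes on $B\times Y$. Varying one agent's outcome shows that $v$ is orthogonal to every move. So the kernel lies in $V(\nu)\cap W_B^\perp$, and (1) gives $\dim_B(\nu)\le r(B)$.

*Part (iii).* If all contrasts vanish on $B\times Y$, randomize uniformly over $B$. Beliefs then never change.

Otherwise, let $f=(f_1,\dots,f_d)$ be a basis for the contrasts as functions on $B\times Y$, and let $Z_t=\sum_{\tau\le t}f(a_\tau,y_\tau)$. By control and compactness of the unit sphere, there is $c>0$ such that $\min_{a\in B}z\cdot\bar f(a)\le-2c|z|$ for all $z$. In period $t$, play a minimizer for $z=Z_{t-1}$, except that with a small fixed probability play a uniform draw from $B$. If that probability is small enough, Lemma 4 applies.

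The cumulative log-likelihood ratio of any two of an agent's models is a linear function of $Z_t$, with uniformly bounded coefficients. So $|Z_t|\le R$ implies $e^{-CR}\nu^i\le\mu_t^i\le e^{CR}\nu^i$ for all $i$, and this is a closed condition on beliefs. Letting $R\to\infty$ in Lemma 4 shows that long-run beliefs have the same supports as $\nu$.

Finally, each profile in $B$ has conditional probability bounded away from zero in every period. By the strong law, the upper density of windows of length $k$ that miss it is at most $e^{-ck}$. So it is played almost surely under every long-run distribution. ∎

**Proof of Corollary 1.** Any long-run distribution is concentrated on paths where only $a$ is played, and $r(\{a\})=0$. By Theorem 1, on almost every such path $\nu_0^i$ is certain of $p_{a_i}$. By the strong law and Lemma 3, it is supported on KL minimizers. The dynamically optimal actions have a closed graph, so $a_i$ is optimal at $\nu_0^i$.

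Playing $a_i$ leaves this belief unchanged. The normalized value at $\nu_0^i$ therefore equals the expected flow payoff of $a_i$. That value is at least the expected flow payoff of any other action, since the agent could play that action forever. ∎

**Proof of Theorem 2.** *Part (i).* Fix a set $D$ of $m$ profiles, a finite count for each profile outside $D$, a nonempty $B\subseteq D$, and a rational $\gamma>2m/(2m+1)$. There are countably many such choices. The space of beliefs is separable and metrizable, so $\{\nu:\dim_B(\nu)\ge2m+1\}$ is covered by countably many of the neighborhoods in Lemma 2. Fix one of them, $U$.

At most $(t+1)^{m-1}$ vectors $n$ have total $t$ and the given counts outside $D$. Consider those with $\min_{a\in B}n_a\ge t^\gamma$. The probability that $\mu_0[S(n)]\in U$ for at least one of them is at most
$$C(t+1)^{m-1}t^{-\gamma(2m+1)/2}.$$
This is summable, because $\gamma(2m+1)/2>m$. By the Borel-Cantelli lemma, almost surely the event occurs for only finitely many $t$, simultaneously for all of the countably many choices. A sequence of dates that violated (i) would make it occur infinitely often for one of them.

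*Part (ii).* Let $Y=\{1,2,3\}$, and let outcomes be uniform under every action. Under the prior, the distributions $p_a$ are independent across actions, and each is uniform on the three permutations of $(1/2,1/4,1/4)$. The prior has dimension $2m$. Call an action *tied* if it has produced each outcome equally often. When all actions are tied, the posterior equals the prior.

Fix $\gamma'\in(\max\{\gamma,0\},1)$ and large integers $n_l$ with $n_l^{\gamma'}\ge n_{l-1}^2$. In phase $l$, take the actions in turn. Play each one until it is tied with a count in $[n_l^{\gamma'},n_l]$, or until its count reaches $n_l$.

An action enters phase $l$ with a count of at most $n_l^{\gamma'/2}$. By Stirling's formula, for each multiple $n$ of 3 in $[n_l^{\gamma'},n_l]$, the conditional probability that its first $n$ draws are tied is at least $c/n$. So the expected number of ties in that range is at least $c\log n_l$. Starting from a tie, the expected number of ties within $n_l$ draws is at most $C\log n_l$. By the Markov property, the action stops at a tie with conditional probability at least $c/C$.

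So almost surely there are infinitely many phases that end with all $m$ actions tied. Phase $l$ ends at a date $t\le mn_l$. For large $l$, every count is then at least $n_l^{\gamma'}\ge t^\gamma$. ∎

**Proof of Proposition 1.** Write $p^*$ for $p^*(\cdot|a)$, and let $S_k\in\mathbb N^Y$ count the outcomes among the first $k$ draws for $a$. Once play has settled on $a$, the posterior weight on $p_a=q$ is
$$w_k(q)\propto c_q\exp(S_k\cdot\log q),$$
where $c_q>0$ does not depend on $k$.

*Only if.* Let $M'$ be the support of a subsequential limit of $w_k$. Lemma 3 gives $M'\subseteq M$. Suppose that $\sum_q\lambda_q\log q=\sum_q\lambda_q'\log q$, where $\lambda\in\Delta(M')$ and $\lambda'\in\Delta(M)$. Then $\sum_q(\lambda_q'-\lambda_q)\log w_k(q)$ does not depend on $k$. So $\sum_q\lambda_q'\log w_k(q)$ is bounded below along the subsequence, which forces $\lambda'\in\Delta(M')$. Thus $M'$ gives the vertices of a face.

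The function $\ell\mapsto p^*\cdot\ell$ is constant on $\Pi$, so passing to log-odds is injective on the affine hull of $\Pi$. Theorem 2 with $m=1$ now shows that the face has dimension at most two.

*If.* Take a face of dimension $d\le2$, and let $P$ be the orthogonal projection onto its direction space. Then $Pp^*=0$. Choose $v$ such that the face is the set of maximizers of $v\cdot\ell$ on $\Pi$. By adding a multiple of $p^*$, we may assume that the entries of $v$ sum to zero. For large $R$ and small $\varepsilon>0$, let
$$E_k=\big\{|PS_k|\le R,\ \ |S_k-kp^*-\sqrt k\,v|\le\varepsilon\sqrt k\big\}.$$
On $E_k$, the posterior odds between vertices of the face are bounded, and the total weight of all other distributions is at most $Ce^{-c\sqrt k}$. So it suffices to show that $E_k$ occurs infinitely often.

The map $P$ has rank $d$ on the zero-sum vectors, and $Pv=0$. For large $k$, the event $E_k$ therefore contains at least $ck^{(|Y|-1-d)/2}$ count vectors. By Stirling's formula, each has probability at least $ck^{-(|Y|-1)/2}$. Hence $\mathbb P[E_k]\ge ck^{-d/2}$.

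The conditioning argument of Lemma 2 gives $\mathbb P[|PS_k|\le2R]\le Ck^{-d/2}$. By independence of increments,
$$\mathbb P[E_j\cap E_k]\le Cj^{-d/2}(k-j)^{-d/2}\qquad\text{for }j<k.$$
Since $d\le2$, the sum $\sum_k\mathbb P[E_k]$ diverges. In that case the lemma of Kochen and Stone (1964) states that
$$\mathbb P[E_k\text{ infinitely often}]\ge\limsup_K\frac{\big(\sum_{k\le K}\mathbb P[E_k]\big)^2}{\sum_{j,k\le K}\mathbb P[E_j\cap E_k]},$$
and our bounds make the right side positive. The event is invariant under finite permutations of the draws, so by the Hewitt-Savage zero-one law it has probability one. ∎

**Proof of Theorem 3.** *Part (i).* Each coordinate of $\kappa(a)$ is a linear function of $q(x)$, where $x$ is the vector of shares under $a$. So $r(B)\le r$ for every $B$. Each agent whose belief is not a point mass contributes at least one to $\dim_B$.

Let $v(\nu)$ be the $(r+1)$-th largest of the numbers $\operatorname{var}(\nu^i)$, or zero if there are at most $r$ agents. This function is continuous. By Theorem 1, it integrates to zero under every long-run distribution. By compactness, the time average of $v(\mu_t)$ tends to zero, which proves (i).

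*Part (ii).* It follows that $v(\mu_{t-1})\to0$ along a set $G$ of dates with density one. We claim that
$$\operatorname{dist}\big((\bar x_{t-1},x_t),\ \operatorname{graph}C^{r/N}\big)\to0\quad\text{along }G.\tag{3}$$
Take a subsequence of $G$ along which $\bar x_{t-1}\to x$, beliefs converge, and the action profile is constant. By the strong law, the outcome frequencies of each agent in role $j$ converge to $q_j(x)$ along it. All but at most $r$ agents have a point mass as their limit belief, and by Lemma 3 that point lies in $\hat\Theta_j(x)$. Best replies have a closed graph, so the actions of these agents lie in $C_j(x)$. This proves (3).

If $\bar x_t\to x$, then by (3) the shares $x_t$ approach $C^{r/N}(x)$ along $G$. That set is closed and convex, so it contains the limit $x$ of their averages.

*Part (iii).* We use the following convergence theorem (Aubin and Cellina, 1984, Theorem 1.4.1). Let $\Gamma:X\rightrightarrows X$ have a closed graph and nonempty convex values. Suppose that on a bounded interval $z_k\to z$ uniformly, $w_k\to w$ weakly in $L^1$, and the distance from $(z_k,w_k)$ to the graph of $\Gamma$ tends to zero almost everywhere. Then $w\in\Gamma(z)$ almost everywhere.

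Let $z(s)=e^{-s}\int_0^{e^s}x_{\lceil\tau\rceil}\,d\tau$. Then $z(\log t)=\bar x_t$ and $\dot z(s)+z(s)=x_{\lceil e^s\rceil}$. Suppose $\bar x_{t_k}\to x$. The functions $z_k(s)=z(s+\log t_k)$ are uniformly Lipschitz. So a subsequence converges locally uniformly, with weakly convergent derivatives, to a function on $\mathbb R$ that passes through $x$.

Since $G$ has density one, in any bounded interval the set of $s$ with $\lceil t_ke^s\rceil\notin G$ has vanishing measure. By (3), the distance from $(z_k,\dot z_k+z_k)$ to the graph of $C^{r/N}$ tends to zero in measure, and so almost everywhere along a further subsequence. The convergence theorem shows that the limit is a solution. ∎

**Proof of Corollary 2.** If the claim fails, Theorem 3(iii) gives solutions on $\mathbb R$ of $\dot x\in C^\eta(x)-x$ with $\eta\to0$ and $|x(0)-x^*|\ge\delta$. By the same convergence theorem, a subsequence converges to a solution on $\mathbb R$ for $\eta=0$ with $x(0)\ne x^*$. This contradicts uniform convergence, since that solution can be started arbitrarily far in the past. ∎

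**Proof of Theorem 4.** The map $F^\rho$ is a uniformly convergent series of polynomials in $x$. It is therefore continuous and has a fixed point. Both parts rest on the following claim.

**Claim 1.** *If $\rho_k\to1$, $x_k\to x$, and $F^{\rho_k}(x_k)\to x'$, then $x'\in C^0(x)$.*

*Proof.* Consider a random agent in role $j$. Their age tends to infinity in probability, and their outcome frequencies tend to $q_j(x)$ in probability.

For $\delta>0$, the beliefs with $\operatorname{var}\ge\delta$ form a compact set, and each has dimension at least one. Apply Lemma 2 with one agent and one action, and take a finite subcover. After $t$ draws, the probability of that set is at most $C/\sqrt t$, uniformly over the distributions in $q_j(X)$. So the agent's $\operatorname{var}$ tends to zero in probability.

By Lemma 3, the agent's belief approaches $\{\delta_p:p\in\hat\Theta_j(x)\}$ in probability. Best replies have a closed graph, so their action lies in $C_j(x)$ with probability tending to one. ∎

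Part (i) follows by applying the claim to steady states. We prove part (ii) in two steps.

*Step 1: Genericity.* For almost every choice of models, the models of each role are distinct and each has a unique best reply. Fix nonempty sets $K_j\subseteq A_j$ and sets $L_j$ of model labels with $|L_j|\ge|K_j|$. Choose a reference label in each $L_j$, with model $p_j^0$. For $x$ with supports $K_j$, consider the equations
$$q_j(x)\cdot(\log p-\log p_j^0)=0,\tag{4}$$
one for each role $j$ and each other model $p$ with a label in $L_j$.

At a solution we have $p\ne q_j(x)$, since otherwise $p$ would fit strictly better than $p_j^0$. So the derivative of (4) with respect to $p$, along the simplex, is nonzero. Moreover, $p$ appears in no other equation. The system thus has full rank in $x$ and the models jointly.

By the transversality theorem, for almost every choice of models the derivative in $x$ alone is surjective at every solution. Comparing the numbers of equations and unknowns, a solution can exist only if $|L_j|=|K_j|$ for all $j$, and the derivative is then invertible. There are finitely many choices of $(K_j,L_j)_j$, so this holds for all of them at once.

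Let $x^*$ be a polarized equilibrium. Take $K_j=\operatorname{supp}x_j^*$, and let $L_j$ label $\hat\Theta_j(x^*)$. Unique best replies give $|L_j|\ge|K_j|$. So equality holds, and best replies define a bijection from $\hat\Theta_j(x^*)$ to $K_j$.

*Step 2: A steady state near $x^*$.* Let $T_j$ be the space of zero-sum vectors in $\mathbb R^{A_j}$ that vanish outside $K_j$. Define $g_j(x)\in T_j$ by listing $q_j(x)\cdot\log p$ for the model $p$ matched to each action in $K_j$, and subtracting the mean of these numbers. Let $z(x)$ list the weights that $x$ puts on actions outside the sets $K_j$.

By Step 1, $(g,z)$ is an affine coordinate system on the affine hull of $X$, with origin $x^*$. Let
$$Q=\big\{x:\ |g_j(x)|\le\delta\text{ for all }j,\text{ and all entries of }z(x)\text{ lie in }[0,\delta^2]\big\}.$$
For small $\delta$, the set $Q$ is a compact convex subset of $X$ within $C\delta$ of $x^*$. On $Q$, the set $C_j(x)$ consists of the actions in $K_j$ with the largest entry of $g_j(x)$.

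Write $F=F^\rho$. By Claim 1 and compactness, for all $\rho$ close enough to 1 and all $x\in Q$, the entries of $z(F(x))$ are at most $\delta^2$ and
$$g_j(x)\cdot F_j(x)\ge\max_{b\in K_j}g_j(x)(b)-\delta^2.$$
The vector $g_j(x)$ sums to zero and $x_j^*$ is positive on $K_j$. So this maximum exceeds $g_j(x)\cdot x_j^*$ by at least $c|g_j(x)|$. Hence, for small $\delta$,
$$|g_j(x)|=\delta\quad\Longrightarrow\quad g_j(x)\cdot\big(F_j(x)-x_j\big)\ge c\delta-C\delta^2>0.\tag{5}$$

Define a continuous map from $Q$ to itself in these coordinates. It replaces $z(x)$ by $z(F(x))$. It replaces $g_j(x)$ by the point of the $\delta$-ball in $T_j$ nearest to $g_j(x)-(F_j(x)-x_j)$. By Brouwer's theorem it has a fixed point $x$.

At that point $z(F(x))=z(x)$, so $F_j(x)-x_j\in T_j$. If $|g_j(x)|=\delta$, the fixed point condition makes $F_j(x)-x_j$ a nonpositive multiple of $g_j(x)$, which contradicts (5). So $|g_j(x)|<\delta$ for every $j$, and the fixed point condition gives $F_j(x)=x_j$.

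Thus, for every small $\delta$ and all $\rho$ close enough to 1, there is a steady state within $C\delta$ of $x^*$. ∎
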